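\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Spectral concentration for Wishart matrices with independent rows of
bounded, $k$-wise independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ matrix with independent rows and entries in $[-1,1]$,
and let $x\mapsto f(x^2)$ be convex and Lipschitz. The average of $f$ over the
spectrum of $X'X/n$ is known to concentrate with rate $n$ in the exponent, and
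with rate $n^2$ if all entries are independent. We show that if the entries
within each row are $k$-wise independent, then the worst-case rate for a small
fixed deviation is $n$ for $k\le 3$ and $nk\log(en/k)$ for $4\le k\le n$.
For uniform signs and $4\le k=o(n)$ we find the exact exponent: the largest
possible probability that the spectral distribution is at Kolmogorov distance
at least $\epsilon\in(0,1)$ from the Mar\v{c}enko--Pastur law is
$(k/n)^{(\epsilon+o(1))\,n\lfloor k/4\rfloor}$.
\end{abstract}

\section{Introduction}

This paper asks how much independence is needed within the rows of an
$m\times n$ matrix $X$ for the spectral measure of $X'X/m$ to concentrate as it
does for independent entries. We assume that the rows are independent, that the
entries are bounded, and that any $k$ entries of a row are independent.
For test functions $f$ such that $f(x^2)$ is convex and Lipschitz,
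Theorem~\ref{main} gives a tail bound that improves with $k$. For square
matrices and $k\ge8$ it is optimal up to absolute constants, for all deviations
between $1/n$ and a small constant; see Proposition~\ref{sharp}. For uniform
signs, $m$ proportional to $n$, and $4\le k=o(n)$, Theorem~\ref{exact} gives
exact worst-case exponents. These depend on $k$ only through $\lfloor k/4\rfloor$.
Theorem~\ref{general} extends the tail bound to a class of symmetric matrices
that includes adjacency matrices of growing networks.

The question comes from two known results, which we describe for $m=n$.
For independent entries, Guionnet and Zeitouni~\citep{GZ} proved a bound with
rate $n^2$ in the exponent. Guntuboyina and Leeb~\citep{GL} allowed arbitrary
dependence within rows and obtained the rate $n$. They showed that this rate is
optimal by an example built from Walsh functions. Walsh functions are also the
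standard source of pairwise independent signs, which suggests $k$-wise
independence as the scale on which to pass from one result to the other.

Earlier work on limited independence concerns the typical behavior of the
spectrum. Bai and Zhou~\citep{BZ} derived the limiting spectral distribution
from a variance condition on quadratic forms in the rows. That condition holds
for $4$-wise independent signs; see Bryson, Vershynin and Zhao~\citep{BVZ} for
other relaxations of independence. Babadi and Tarokh~\citep{BT} studied rows
drawn from a linear code. For that model, Xia and Xiong~\citep{XX} showed that
dual distance five, that is, $4$-wise independence, gives the
Mar\v{c}enko--Pastur law, and Chan and Xiong~\citep{CX} obtained a polynomial
rate of convergence. Martingale bounds on the variance of smooth spectral
statistics, based on quadratic forms, appear in Shcherbina~\citep{Sh} and in
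Gu\'edon, Lytova, Pajor and Pastur~\citep{GLPP}. Large deviation rates between
$n$ and $n^2$ are known to arise from heavier than Gaussian tails; see Bordenave
and Caputo~\citep{BC}. We are not aware of an earlier tail bound under $k$-wise
independence with a rate better than the one in~\citep{GL}.

The proofs in~\citep{GZ,GL} for convex test functions use Talagrand's
inequality~\citep{Ta}, which does not apply to the coordinates of a $k$-wise
independent vector. A familiar way to use limited independence is to pass to
moments of polynomials; see Schmidt, Siegel and Srinivasan~\citep{SSS} for sums
and Diakonikolas, Kane and Nelson~\citep{DKN} for quadratic forms. Our main
step makes this possible without any smoothness of $f$: as a function of one
row, the statistic is a quadratic polynomial up to an error that is itself
controlled by quadratic polynomials. Our lower bounds use distributions of
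bits of the kind studied by Benjamini, Gurel-Gurevich and Peled~\citep{BGP} and
by Peled, Yadin and Yehudayoff~\citep{PYY}.

\section{Results}

For a symmetric $n\times n$ matrix $M$, let $F_M(\lambda)$ be the fraction of
its eigenvalues that are at most $\lambda$, and let $F_M(f)=n^{-1}\tr f(M)$.
The Lipschitz constant of $g$ is $\|g\|_L$, and test functions are tacitly
such that the Lipschitz constants we divide by are positive. Random variables
are \emph{$k$-wise independent} if any $k$ or fewer of them are independent.
A \emph{sign} is a random variable that is uniform on $\{-1,1\}$. The letters
$c$ and $C$ denote positive absolute constants, which may change from line to
line.

In the first result the entries need not be centered or identically
distributed.

\begin{theorem}\label{main}
Let $X$ be an $m\times n$ matrix with independent rows and with
$|X_{i,j}|\le1$. Suppose that the entries within each row are $k$-wise
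independent, and set $S=X'X/m$. Let $x\mapsto f(x^2)$ be convex and Lipschitz,
let $\epsilon>0$, and put $t=n\epsilon/\|f(\cdot^2)\|_L$.
\begin{enumerate}
\item[(i)] If $8\le k\le n$, then
\begin{equation}\label{main.i}
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\le
2\exp\left[-c\min\left\{t^2,\ t\sqrt{\frac mn}\,k\log\frac{en}{k}\right\}\right].
\end{equation}
\item[(ii)] If $4\le k\le n$, then
\begin{equation}\label{main.ii}
\P\big(|F_S(f)-\E F_S(f)|\ge\epsilon\big)\le
2\exp\left[-c\,t\sqrt{\frac mn}\,
\log\left(1+\frac{t\sqrt{n/m}}{\log^2n}\right)\right].
\end{equation}
\end{enumerate}
\end{theorem}

Consider $m=n$, where only $t\le2n$ matters. For $k\ge8$, the bound
$2e^{-ct^2}$ of the independent case~\citep{GZ} remains valid as long as
$t\le k\log(en/k)$. Thus $8$-wise independence already gives Gaussian tails down
to probabilities $e^{-c\log^2n}$, and $k=n$ gives back the whole range. For
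fixed $f$ and $\epsilon$, the exponent is of order at least $nk\log(en/k)$ for
every $k\ge4$.

The next example supplies the rows for all our lower bounds.

\begin{example}\label{blocks}
Let $L\ge2$, and let $B_1,\dots,B_N$ be $\lfloor k/2\rfloor$-wise independent
bits with $\P(B_l=1)=2^{1-L}$. Given these bits, form a vector from $N$
independent blocks of length $L$. Block $l$ is uniform on the two constant
vectors in $\{-1,1\}^L$ if $B_l=1$, and uniform on the non-constant ones if
$B_l=0$.

The coordinates of this vector are $k$-wise independent signs. Indeed, select
at most $k$ of them. Given all the bits, a coordinate that is the only one
selected in its block is a sign independent of the other blocks. At most
$\lfloor k/2\rfloor$ blocks contain two or more selected coordinates. Their
bits are independent, so these blocks are independent and uniform on
$\{-1,1\}^L$. On the other hand, if all the bits equal $1$, then the vector lies
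in a fixed subspace of dimension $N$ of $\R^{NL}$.
\end{example}

\begin{proposition}\label{sharp}
Let $m=n$, $1\le k\le n$ and $1\le t\le cn$. There are $X$ and $f$ satisfying
the general assumptions of Theorem~\ref{main} such that, for
$\epsilon=t\|f(\cdot^2)\|_L/n$,
\[
\P\big(F_S(f)-\E F_S(f)\le-\epsilon\big)\ \ge\ c\,e^{-Ch_k(t)},
\]
where
\[
h_k(t)=\begin{cases}
t^2/n&\text{if }k\le3,\\
t\log(1+t)&\text{if }4\le k\le7,\\
\min\{t^2,\ tk\log(en/k)\}&\text{if }k\ge8.
\end{cases}
\]
\end{proposition}

For square matrices there are therefore two thresholds. For $k\le3$, the bound
in Theorem~1(i) of~\citep{GL}, which needs no independence within rows, cannot
be improved except in its constants. For $4\le k\le7$, the exponent in
\eqref{main.ii} has the optimal order when $\log^3n\le t\le cn$, and
\eqref{main.i} is false, as the choice $t=\log n$ shows. For $k\ge8$, both terms
in \eqref{main.i} are optimal. We do not know whether the factor $\log^2n$ in
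\eqref{main.ii} can be removed.

We turn to the distribution function $F_S(\lambda)$. Here some assumption on
the marginals is needed to improve on the rate $n$, even for independent
entries; see Example~3 of~\citep{GL}. Let ${\cal X}_k$ be the class of
$m\times n$ random matrices with independent rows, each consisting of $k$-wise
independent signs. Let $n\to\infty$ with $m/n\to\gamma\in(0,\infty)$. For
$\alpha>0$, define a distribution function on $[0,\infty)$ by
\begin{equation}\label{mp}
G_\alpha(\lambda)=(1-\alpha)_+ +\int_0^{\gamma\lambda}
\frac{\sqrt{[4\alpha-(x-1-\alpha)^2]_+}}{2\pi x}\,dx,\qquad\lambda\ge0 .
\end{equation}
By the theorem of Mar\v{c}enko and Pastur~\citep{MP}, this is the limit of
$F_{W'W/m}$ when $W$ has $(\alpha+o(1))n$ rows of $n$ fully independent signs.
So $G_\gamma$ is the typical shape of $F_S$, and $G_\alpha$ with
$\alpha<\gamma$ is the shape after some of the rows are discarded.

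\begin{theorem}\label{exact}
Let $m/n\to\gamma\in(0,\infty)$, let $k=k_n\ge4$ satisfy $k/n\to0$, and set
$S=X'X/m$ and
\[
a_n=n\,\lfloor k/4\rfloor\,\log(n/k).
\]
\begin{enumerate}
\item[(i)] If $\gamma\le1$ and $0<\epsilon<\gamma$, then
\[
\sup_{X\in{\cal X}_k}\P\big(\|F_S-G_\gamma\|_\infty\ge\epsilon\big)
=\exp\big[-(\epsilon+o(1))\,a_n\big].
\]
If $\gamma>1$ and $0<\epsilon<1$, the right-hand side is still an upper bound.
\item[(ii)] For every $\gamma$, if $0<\alpha<\gamma$ and $\lambda\ge0$ satisfy
$0<G_\alpha(\lambda)<1$, then
\[
\sup_{X\in{\cal X}_k}\P\big(F_S(\lambda)\ge G_\alpha(\lambda)\big)
=\exp\big[-(\gamma-\alpha+o(1))\,a_n\big].
\]
\end{enumerate}
Both statements remain true if the suprema are restricted to matrices with
identically distributed rows.
\end{theorem}

For instance, take $m=n$, $\lambda=0$, $0<\epsilon<1$ and a fixed $k\ge4$. The
largest possible probability that $X\in{\cal X}_k$ has rank at most
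$(1-\epsilon)n$ is $n^{-(\epsilon+o(1))n\lfloor k/4\rfloor}$.

The factor $\lfloor k/4\rfloor$ comes from two halvings. The bits in
Example~\ref{blocks} need only be $\lfloor k/2\rfloor$-wise independent, and for
fixed $k$ and $L$ such bits can all equal $1$ with probability of order
$n^{-\lfloor k/4\rfloor}$. When $L$ is large, the rows for which this happens
span few dimensions, so they are almost invisible in $F_S$. The upper bounds in
Theorem~\ref{exact} say that there is no cheaper way to produce these
deviations.

Theorem~\ref{main} follows from a statement about symmetric matrices.

\begin{theorem}\label{general}
Let $Y_1,\dots,Y_m$ be independent random vectors, each having at most $p$
coordinates, which are $k$-wise independent and lie in $[-1,1]$. Form a
symmetric $n\times n$ matrix $M$ by placing the coordinates of each $Y_i$ in a
single row and mirroring them in the corresponding column. No position is used
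twice, and the positions and all remaining entries are non-random. Set
$S=M/\sqrt m$, let $f$ be convex and Lipschitz, let $\epsilon>0$, and put
$t=n\epsilon/\|f\|_L$. Then $\P(|F_S(f)-\E F_S(f)|\ge\epsilon)$ is at most
\begin{align}
&2\exp\left[-c\min\left\{t^2,\ t\sqrt{\frac mp}\,k\log\frac{ep}k\right\}\right]
&&\text{if }8\le k\le p,\label{gen.i}\\
&2\exp\left[-c\,t\sqrt{\frac mp}\,
\log\left(1+\frac{t\sqrt{p/m}}{\log^2p}\right)\right]
&&\text{if }4\le k\le p.\label{gen.ii}
\end{align}
\end{theorem}

\begin{example}\label{network}
In the network of Example~7 of~\citep{GL}, $n$ vertices arrive one at a time,
and each chooses its neighbors among the earlier vertices, independently of the
other choices. Let $M$ be the adjacency matrix and $S=M/\sqrt n$. For convex
$f$ with $\|f\|_L=1$, the exponent obtained in~\citep{GL} is of order
$n\epsilon^2$. Suppose now that the edge indicators chosen by each vertex are
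$k$-wise independent, with arbitrary means, where $8\le k\le n$. Then
Theorem~\ref{general} applies with $m=p=n$ and gives the bound
$2\exp[-c\min\{n^2\epsilon^2,\ n\epsilon k\log(en/k)\}]$.
\end{example}

\begin{appendix}

\section{Proofs}

We begin with an estimate for a single row, from which we obtain
Theorem~\ref{general} and then Theorem~\ref{main}. Proposition~\ref{sharp} and
Theorem~\ref{exact} are proved afterwards. We write $\|\cdot\|_r$ for the $L^r$
norm of a random variable and $|\cdot|$ for the Euclidean norm.

We use two moment inequalities for fully independent variables. The first is
the integrated form of Theorem~6.6 of Talagrand~\citep{Ta}. The second follows
from Theorem~2 of Boucheron, Bousquet, Lugosi and Massart~\citep{BBLM}, applied
to real and imaginary parts.

\begin{proposition}\label{tools}
Let $\xi$ be a random vector with independent coordinates, each within distance
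$s$ of its mean, and let $r\ge2$.
\begin{enumerate}
\item[(i)] If $\phi$ is convex and Lipschitz, then
$\|\phi(\xi)-\E\phi(\xi)\|_r\le Cs\sqrt r\,\|\phi\|_L$.
\item[(ii)] Let $Z$ be a bounded complex function of $\xi$, let $Z_{(j)}$ be
its value after $\xi_j$ is replaced by an independent copy, and let
$V=\sum_j\E(|Z-Z_{(j)}|^2\mid\xi)$. Then
$\|Z-\E Z\|_r\le C\sqrt r\,\|\sqrt V\|_r$.
\end{enumerate}
\end{proposition}

Fix a symmetric matrix $A$, and border it by a number $u$ and a vector $v$:
\[
H(u,v)=\begin{pmatrix}u&v'\\v&A\end{pmatrix}.
\]
By Lidskii's theorem~\citep[Chapter III]{Bh}, the $\ell^1$ distance between the
ordered spectra of two symmetric matrices is at most the trace norm of their
difference. Consequently,
\begin{equation}\label{lip}
(u,v)\mapsto\tr f(H(u,v))\quad\text{has Lipschitz constant at most }3\|f\|_L .
\end{equation}

\begin{lemma}\label{row}
Let $4\le k\le p$. Suppose that the coordinates of $(u,v)$ are $k$-wise
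independent, that each is within distance $s$ of its mean, and that at most $p$
of them are non-constant. Let $f$ be convex with $\|f\|_L\le1$, and set
$Z=\tr f(H(u,v))$. Let $\mu$ be the mean that $Z$ would have if the coordinates
were fully independent with the same marginals. Then, for every integer $r$
with $1\le r\le k/4$,
\[
\|Z-\mu\|_r\le Cs\sqrt r\qquad\text{and}\qquad
\|Z-\mu\|_{2r}\le Cs\sqrt r\,\log(ep/r).
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_r^\sim$ for norms under the fully independent law. If $P$ is a
complex polynomial of degree at most two in $(u,v)$, then $|P|^{2r}$ is a
polynomial of degree at most $4r\le k$. Hence
\begin{equation}\label{transfer}
\|P\|_{2r}=\|P\|_{2r}^\sim ,
\end{equation}
and the mean of $P$ is also the same under both laws.

We can write $f(x)=f(0)+bx+\int(|x-a|-|a|)\,\nu(da)$, where $|b|\le1$ and
$\nu=f''/2$ is a positive measure of mass at most $1$. The linear term
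contributes $b(u-\E u)$ to $Z-\mu$, which is at most $s$ in absolute value.
By Minkowski's inequality it suffices to treat $f(x)=|x-a|$. After shifting $A$
and $u$ by $a$, we may assume that $f(x)=|x|$.

\medskip\noindent\emph{Step 1: an integral representation.}
Put $\eta_0=s\sqrt r$ and $\eta_1=s\sqrt p$. Let $\omega$ be Lebesgue measure on
$(\eta_0,\infty)$ plus an atom of mass $\eta_0$ at $\eta_0$. We start from the
identity $\pi|x|=\int_0^\infty\log(1+x^2/\eta^2)\,d\eta$, which also underlies
Coulson's formula for the energy of a graph. Integration by parts on
$(0,\eta_0)$ gives
\[
|x|=\frac1\pi\int\log\Big(1+\frac{x^2}{\eta^2}\Big)\,\omega(d\eta)+\psi(x),
\qquad \psi(x)=\frac2\pi\,x\arctan\frac{\eta_0}x .
\]
The function $\psi$ increases with $|x|$ from $0$ to $2\eta_0/\pi$. The
eigenvalues of $A$ interlace those of $H=H(u,v)$, so
$|\tr\psi(H)-\tr\psi(A)|$ is at most the total variation of $\psi$ plus its
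supremum, and thus at most $2\eta_0$. Define
\[
R=(A-\ii\eta)^{-1},\qquad \zeta=\ii\eta-u+v'Rv .
\]
Schur's formula gives $\det(H-\ii\eta)=-\zeta\det(A-\ii\eta)$. Therefore
\begin{equation}\label{repr}
\Big|Z-\tr|A|-\frac2\pi\int\log\frac{|\zeta|}\eta\,\omega(d\eta)\Big|\le2\eta_0 .
\end{equation}

\medskip\noindent\emph{Step 2: fluctuations of $\zeta$.}
We have $\im\zeta=\eta(1+|Rv|^2)$. Set
\[
\rho^2=1+\E|Rv|^2,\qquad\Delta=\zeta-\E\zeta,\qquad
w=\frac{|\Delta|}{\sqrt{\eta\,|\E\zeta|}}\ \le\ \frac{|\Delta|}{\eta\rho}.
\]
We claim that
\begin{equation}\label{wbound}
\|w\|_{2r}\le\|w\|_{4r}^\sim\le\frac{C\eta_0}\eta\quad(\eta\ge\eta_0),
\qquad\qquad w\le\frac{5\eta_1}\eta\quad(\eta\ge\eta_1).
\end{equation}
The first inequality follows from \eqref{transfer}. For the second, work under
the independent law. Let $y=v-\E v$, and let $D$ be the diagonal part of $R$.
Resampling $u$ changes $\zeta$ by at most $2s$. Resampling $v_j$ adds to it a
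number $d$ with $|d|\le2s$ and with conditional second moment $y_j^2+\E y_j^2$,
and this changes $\zeta$ by $2d(Rv)_j+d^2R_{j,j}$. So the quantity $V$ of
Proposition~\ref{tools}(ii) satisfies
\[
V\le Cs^2\big(1+|Rv|^2+|Dy|^2+\E|Dy|^2\big).
\]
Moreover, $\E|Dy|^2\le\E|Ry|^2\le\E|Rv|^2\le\rho^2$. Both $|Rv|$ and $|Dy|$ are
convex functions of $v$ with Lipschitz constant at most $1/\eta$. By
Proposition~\ref{tools}(i), their $L^{4r}$ norms are at most
$\rho+C\eta_0/\eta\le C\rho$. Proposition~\ref{tools}(ii) now gives
$\|\Delta\|_{4r}^\sim\le C\eta_0\rho$, as required. For the last inequality in
\eqref{wbound}, use $|y|\le\eta_1$ and $|R\,\E v|\le\rho$ to get
$|\Delta|\le s+2\rho\eta_1+2\eta_1^2/\eta\le5\rho\eta_1$.

\medskip\noindent\emph{Step 3: a quadratic approximation.}
Let ${\cal E}=\log|\zeta|-\log|\E\zeta|-\re(\Delta/\E\zeta)$. Then
\begin{equation}\label{rem}
|{\cal E}|\le\min\{w^2,\,2w\}.
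\end{equation}
The first bound follows from
\[
{\cal E}=-\re\int_0^1\frac{\tau\Delta^2}{(\E\zeta)(\E\zeta+\tau\Delta)}\,d\tau
\]
and $\im(\E\zeta+\tau\Delta)\ge\eta$. The second follows from the inequality
$|\log(a/b)|\le|a-b|/\sqrt{ab}$ for $a,b>0$, because $|\zeta|$ and $|\E\zeta|$
are both at least $\eta$. Now define
\[
P=\tr|A|+\frac2\pi\int\Big[\log\frac{|\E\zeta|}\eta
+\re\frac\Delta{\E\zeta}\Big]\,\omega(d\eta).
\]
Since $\zeta=\ii\eta-u+O(1/\eta)$, the integrand is $O(\eta^{-2})$ as
$\eta\to\infty$ for each $(u,v)$. Thus $P$ is well defined, and it is a
polynomial of degree at most two in $(u,v)$. By \eqref{repr},
$|Z-P|\le2\eta_0+\int|{\cal E}|\,d\omega$. The bound $|{\cal E}|\le w^2$,
together with \eqref{wbound} and $\int\eta^{-2}d\omega=2/\eta_0$, yields
\begin{equation}\label{err1}
\|Z-P\|_r\le C\eta_0,\qquad\|Z-P\|_{2r}^\sim\le C\eta_0 .
\end{equation}
By \eqref{wbound} and \eqref{rem} we also have
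$|{\cal E}|\le5w\min\{1,\eta_1/\eta\}$, and so
\begin{equation}\label{err2}
\|Z-P\|_{2r}\le2\eta_0+C\int\frac{\eta_0}\eta\min\Big\{1,\frac{\eta_1}\eta\Big\}
\,\omega(d\eta)\le C\eta_0\log\frac{ep}r .
\end{equation}

\medskip\noindent\emph{Step 4: concentration of $P$.}
Since $Z$ is the trace norm of $H$, it is convex in $(u,v)$. By \eqref{lip} and
Proposition~\ref{tools}(i), $\|Z-\mu\|_{2r}^\sim\le C\eta_0$. With
\eqref{transfer} and \eqref{err1}, this gives
$\|P-\mu\|_{2r}=\|P-\mu\|_{2r}^\sim\le C\eta_0$. Combining this bound with
\eqref{err1} and \eqref{err2} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Assume that $\|f\|_L=1$, and set $Z=\tr f(S)$, $q=\lfloor k/4\rfloor$ and
$\Lambda=\log(ep/q)$. Write $Z-\E Z=\sum_iD_i$, where
\[
D_i=\E\big(Z-\E^{(i)}Z\mid Y_1,\dots,Y_i\big)
\]
and $\E^{(i)}$ integrates over $Y_i$ alone. If all vectors other than $Y_i$ are
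fixed, then $S$ has the form $H(u,v)$ after a permutation of the indices, and
Lemma~\ref{row} applies with $s=2/\sqrt m$. Centering at $\E^{(i)}Z$ instead of
$\mu$ at most doubles the norms. By Jensen's inequality and \eqref{lip}, there
is an absolute constant $C_0$ such that $U_i=\sqrt m\,D_i/C_0$ has the following
properties, conditionally on $Y_1,\dots,Y_{i-1}$:
\begin{equation}\label{U}
\E U_i=0,\quad|U_i|\le\sqrt p,\quad\|U_i\|_{2q}\le\sqrt q\,\Lambda,\quad
\|U_i\|_r\le\sqrt r\ \ (r=1,\dots,q).
\end{equation}
We have to bound $\P(|\sum_iU_i|\ge z)$ for $z=t\sqrt m/C_0$.

For \eqref{gen.ii} we may take $k=4$, so that $q=1$. The conditional variances
are then at most $\Lambda^2\le4\log^2p$. Bennett's inequality for martingales
(Freedman~\citep{Fr}) bounds the probability by
\[
2\exp\Big[-\frac z{2\sqrt p}\log\Big(1+\frac{z\sqrt p}{m\Lambda^2}\Big)\Big].
\]
This implies \eqref{gen.ii}, because $\log(1+ax)\ge a\log(1+x)$ for
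$0\le a\le1$ and $x\ge0$.

Now let $q\ge2$ and $|\theta|\le\theta_0=c_0q\Lambda/\sqrt p$, where $c_0\le1/16$
is a small absolute constant. Expand the conditional expectation of
$e^{\theta U_i}$ in powers of $\theta$. By \eqref{U}, the terms of order at most
$q$ contribute at most
$1+\sum_{r\ge2}|\theta|^rr^{r/2}/r!\le e^{C\theta^2}$. For $r>q$ we have
$\E|U_i|^r\le p^{(r-q-1)/2}(\sqrt q\,\Lambda)^{q+1}$. The remaining terms thus
contribute at most
\begin{equation}\label{tail}
\frac{(|\theta|\sqrt q\,\Lambda)^{q+1}}{(q+1)!}\,e^{|\theta|\sqrt p}
\le\Big(\frac{e|\theta|\Lambda}{\sqrt q}\Big)^{q+1}e^{q\Lambda/16}.
\end{equation}
If $c_0$ is small enough, then
$e|\theta|\Lambda/\sqrt q\le c_0e^{3/2}\Lambda^2e^{-\Lambda/2}\le e^{-\Lambda/4}$.
Apply this to $q-1\ge q/2$ of the factors in \eqref{tail}. It follows that
\eqref{tail} is at most $e^2\theta^2\Lambda^2e^{-q\Lambda/16}\le C\theta^2$.
Hence $\E\exp(\theta\sum_iU_i)\le e^{Cm\theta^2}$ for $|\theta|\le\theta_0$.
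Markov's inequality gives the bound $2\exp[-c\min\{z^2/m,\,z\theta_0\}]$, which
implies \eqref{gen.i}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
As in~\citep{GZ,GL}, we pass to the symmetric dilation of $X$. With
$g(x)=f(x^2)$,
\begin{equation}\label{dil}
M=\begin{pmatrix}0&X'\\X&0\end{pmatrix}\quad\text{satisfies}\quad
\tr g(M/\sqrt m)=2\tr f(S)+(m-n)f(0).
\end{equation}
Apply Theorem~\ref{general} to $M$ and $g$, with the rows of $X$ as the $Y_i$,
with $p=n$, and with $2t$ in place of $t$.
\end{proof}

The lower bounds need bits that are all equal to $1$ with nearly the largest
possible probability. More precise estimates than the following one are given
in~\citep{BGP,PYY}. We include a short construction for completeness.

\begin{lemma}\label{bits}
For each $\vartheta\in(0,1)$ there is $c_\vartheta>0$ with the following
property. For all integers $1\le q\le N$ there are exchangeable, $(2q+1)$-wise
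independent bits $B_1,\dots,B_N$ with mean $\vartheta$ such that
$\P(B_1=\dots=B_N=1)\ge(c_\vartheta q/N)^q$.
\end{lemma}

\begin{proof}
If $3\sqrt{Nq}\ge(1-\vartheta)N$, independent bits will do. Otherwise, let
$h=\lfloor\sqrt{N/q}\rfloor$ and
\[
x_{a,j}=\lceil\vartheta N\rceil+a+jh,\qquad0\le a<h,\quad0\le j\le2q .
\]
These integers are distinct, lie strictly between $0$ and $N$, and belong to
$[\vartheta N,\vartheta N+3\sqrt{Nq}]$. By Stirling's formula, the binomial law
with parameters $N$ and $\vartheta$ gives each of them mass at least
$\beta=cN^{-1/2}\exp[-9q/(\vartheta(1-\vartheta))]$.

For each $a$, consider the $2q+3$ nodes $0,x_{a,0},\dots,x_{a,2q},N$. Let
$\sigma_a$ be the signed measure whose mass at a node $x$ is proportional to
$\prod_y(x-y)^{-1}$, where $y$ runs over the other nodes, normalized by
$\sigma_a\{N\}=1$. This is a divided difference, so it annihilates polynomials
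of degree at most $2q+1$. Because the number of nodes is odd,
$\sigma_a\{0\}>0$. Furthermore,
\[
|\sigma_a\{x_{a,j}\}|\le\frac N{x_{a,j}}\,\frac{(N/h)^{2q}}{j!\,(2q-j)!}
\le K,\qquad K=\frac1\vartheta\Big(\frac{4e^2N}q\Big)^q .
\]
Adding $(\beta/K)\sum_a\sigma_a$ to the binomial law therefore produces a
probability law with the same first $2q+1$ moments. Its mass at $N$ is at least
$h\beta/K\ge(c_\vartheta q/N)^q$. Draw the number of ones from this law, and
place them uniformly at random. The factorial moments show that a product of
$j\le2q+1$ distinct bits has mean $\vartheta^j$, which is the required
independence.
\end{proof}

If $q=\lfloor k/4\rfloor$, then $2q+1\ge\lfloor k/2\rfloor$, so these bits can be
used in Example~\ref{blocks}.

\begin{proof}[Proof of Proposition~\ref{sharp}]
Since $1\le cn$, we may assume that $n$ is large. Padding with zero rows and
columns and rescaling $f$ changes only the constants, so we may also assume that
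$n=2N$, where $N$ is a power of two. Let $v_1,\dots,v_N\in\{-1,1\}^N$ be the
Walsh vectors. Let $b=(b_{i,l})$ be an $N\times N$ matrix with independent rows,
each consisting of exchangeable, $\lfloor k/2\rfloor$-wise independent signs.
Let $(e_{i,l})$ be an $N\times N$ matrix of independent signs, independent
of~$b$. As the rows of $X$, take the $N$ non-random vectors $(v_i',v_i')$ and the
$N$ vectors
\[
x_i'=(e_{i,1},\dots,e_{i,N},\ e_{i,1}b_{i,1},\dots,e_{i,N}b_{i,N}).
\]
By Example~\ref{blocks} with $L=2$, the entries of each row are $k$-wise
independent. Put $\beta_i=N^{-1}\sum_lb_{i,l}$ and $T=\sum_i\beta_i$.

We first study $\tr S^2$. We have $S=\Pi+n^{-1}\sum_ix_ix_i'$, where $\Pi$ is
the orthogonal projection onto the vectors with two equal halves. Since
$x_i'\Pi x_i=N(1+\beta_i)$,
\[
\tr S^2=3N+T+n^{-2}\sum_{i\ne j}(x_i'x_j)^2 .
\]
Given $b$ and $x_i$, the variable $(x_i'x_j)^2$ has mean
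$2N+2\sum_lb_{i,l}b_{j,l}$ and second moment at most $48N^2$. In particular, the
terms with $i<j$ are uncorrelated given $b$. It follows that
\[
\tr S^2-\E\tr S^2=T+Q-\tfrac12+\xi,\qquad
Q=\frac1{2N^2}\sum_l\Big(\sum_ib_{i,l}\Big)^2,
\]
where $\E(\xi^2\mid b)\le6$. Given $\beta=(\beta_1,\dots,\beta_N)$, the rows of
$b$ are independent, and $b_{i,l}$ has mean $\beta_i$ by exchangeability. Hence
\[
\E\big(Q+|\xi|\mid\beta\big)\le\frac12+\frac{T^2}{2N}+\sqrt6\le\frac{|T|}2+3 .
\]
If $|T|\ge24$, Markov's inequality shows that $Q+|\xi|\le3|T|/4$ with
conditional probability at least $1/6$. Thus, for $z\ge24$,
\begin{equation}\label{square}
\P(\tr S^2-\E\tr S^2\le-z/4)\ge\P(T\le-z)/6 .
\end{equation}

Both $(e_{i,l})$ and $(e_{i,l}b_{i,l})$ are matrices of independent signs. By the
standard bound on their operator norms~\citep[Theorem 5.39]{Ve}, there is an
absolute constant $\kappa\ge1$ such that the operator norm of $X$ exceeds
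$\kappa\sqrt n$ with probability at most $4e^{-n}$. Define $f$ by letting
$f(x^2)$ equal $x^4$ for $|x|\le\kappa$ and follow the tangent lines for
$|x|>\kappa$. This function of $x$ is convex, with Lipschitz constant
$4\kappa^3$. We have $\tr f(S)\le\tr S^2\le n^2$, and so
$\E\tr S^2-\E\tr f(S)\le4n^2e^{-n}\le3$. From \eqref{square} we get
\[
\P\big(\tr f(S)-\E\tr f(S)\le-z/8\big)\ge\P(T\le-z)/6 .
\]
Take $z=\lceil32\kappa^3t\rceil$, which is at most $N/4$ when $t\le cn$. It
remains to choose $b$.

For $k\le3$, let each row of $b$ consist of one sign repeated $N$ times. Then $T$
is a sum of $N$ independent signs, and the usual lower bound for binomial tails
gives $\P(T\le-z)\ge ce^{-Cz^2/N}$.

For $4\le k\le7$, let each row of $b$ be uniform on $\{\pm v_1,\dots,\pm v_N\}$,
with its coordinates then permuted at random. These signs are $3$-wise
independent, because any three distinct points of a vector space over
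${\mathbb F}_2$ are affinely independent. Each $\beta_i$ takes the values $1$
and $-1$ with probability $1/(2N)$ each, and is zero otherwise. So
\[
\P(T\le-z)\ge\binom Nz(2N)^{-z}(1-1/N)^N\ge(2z)^{-z}/4 .
\]

For $k\ge8$ we use the better of two choices. If all $b_{i,l}$ are independent,
then $NT$ is a sum of $N^2$ independent signs, and $\P(T\le-z)\ge ce^{-Cz^2}$.
Alternatively, take the bits of Lemma~\ref{bits} with $\vartheta=1/2$ and
$q=\lfloor k/4\rfloor$, and let each row of $b$ be a copy of $(2B_l-1)_l$
multiplied by an independent sign. The $\beta_i$ are then symmetric. Requiring
$\beta_1=\dots=\beta_z=-1$ and $\sum_{i>z}\beta_i\le0$, we obtain
\[
\P(T\le-z)\ge\tfrac12\big[\tfrac12(cq/N)^q\big]^z\ge\tfrac12e^{-Czk\log(en/k)} .
\qedhere
\]
\end{proof}

From now on we work in the setting of Theorem~\ref{exact}, with
$q=\lfloor k/4\rfloor$. Note that $a_n/n\to\infty$ and $a_n\sim nq\log(n/q)$.
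The next lemma shows that an atypical spectrum can be made typical by deleting
rows, and that the probability of needing many deletions is small.

\begin{lemma}\label{removal}
Fix $0<\alpha<\beta$ and $\delta>0$, and let $m_1/n\to\beta$. Consider $m_1$
independent rows, each consisting of $n$ signs that are $k$-wise independent.
Except with probability at most $\exp[-(\beta-\alpha-o(1))a_n]$, some
$\lfloor\alpha n\rfloor$ of these rows form a matrix $W$ with
\begin{equation}\label{good}
\|F_{W'W/m}-G_\alpha\|_\infty\le\delta .
\end{equation}
The term $o(1)$ does not depend on the laws of the rows.
\end{lemma}

\begin{proof}
Set $m_0=\lfloor\alpha n\rfloor$ and $\delta'=\delta/4$. Since $G_\alpha$ is
continuous on $[0,\infty)$, we can choose $0=y_0<\dots<y_J$ with
$G_\alpha(y_j^2)-G_\alpha(y_{j-1}^2)\le\delta'$ for all $j$ and with
$G_\alpha(y_{J-1}^2)\ge1-\delta'$. For $1\le j\le J$, let $f_j(x^2)$ equal $1$
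for $|x|\le y_{j-1}$, equal $0$ for $|x|\ge y_j$, and be linear in $|x|$ in
between. This is a difference of two convex Lipschitz functions of $x$. Any
matrix $W$ with $m_0$ rows has $F_{W'W/m}(0)\ge G_\alpha(0)$, by its rank. By
monotonicity, \eqref{good} therefore holds as soon as
\begin{equation}\label{tests}
\Big|F_{W'W/m}(f_j)-\int f_j\,dG_\alpha\Big|\le\delta',\qquad j=1,\dots,J .
\end{equation}

For a fixed matrix $W$ with $l\le m_0$ rows, define
\[
\Psi_j(W)=\E\tr f_j\big((W'W+E'E)/m\big),
\]
where $E$ is an $(m_0-l)\times n$ matrix of independent signs. For the empty
matrix, $\Psi_j(\emptyset)/n\to\int f_j\,dG_\alpha$ by the Mar\v{c}enko--Pastur
theorem. Start from $W=\emptyset$ and inspect the given rows in order. Append
the current row $x$ to $W$ if
\[
|\Psi_j(W,x)-\Psi_j(W)|\le\delta'/(2\alpha)\qquad\text{for all }j,
\]
and reject it otherwise. Stop when $W$ has $m_0$ rows. If this happens, then each
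$\Psi_j$ has moved by at most $n\delta'/2$ in total, and its final value is
$\tr f_j(W'W/m)$. So \eqref{tests} holds for large $n$.

We bound the probability of a rejection, given the earlier rows. Let $E$ have
$m_0-l-1$ rows, and let $\phi_j(x)=\tr f_j((W'W+xx'+E'E)/m)$. Then
$\Psi_j(W,x)-\Psi_j(W)$ is the average over $E$ of $\phi_j(x)-\mu_j$, where
$\mu_j$ is the mean of $\phi_j$ over a vector of fully independent signs. Use
the dilation in \eqref{dil}, and apply the second bound of Lemma~\ref{row} with
$s=1/\sqrt m$, $p=n$ and $r=q$. By Jensen's inequality,
\[
\|\Psi_j(W,x)-\Psi_j(W)\|_{2q}\le K\sqrt{q/n}\,\log(en/q),
\]
where $K$ does not depend on $n$, $W$ or the law of $x$. The conditional
probability of a rejection is thus at most
\[
p_n=J\Big(\frac{2\alpha K}{\delta'}\sqrt{\frac qn}\,\log\frac{en}q\Big)^{2q}
=\exp\big[-(1-o(1))\,q\log(n/q)\big].
\]
The procedure fails only if at least $m_1-m_0$ rows are rejected. By successive
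conditioning and a union bound over their positions, this has probability at
most $2^{m_1}p_n^{m_1-m_0}=\exp[-(\beta-\alpha-o(1))a_n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
We use two monotonicity facts. First, if $W$ consists of some of the rows of
$X$, and the other rows span a space of dimension at most $d$, then interlacing
gives
\begin{equation}\label{inter}
F_{W'W/m}-d/n\le F_S\le F_{W'W/m}.
\end{equation}
Applying this to independent signs and passing to the limit, we get
\begin{equation}\label{Ginter}
G_\alpha-(\beta-\alpha)\le G_\beta\le G_\alpha\qquad(\alpha<\beta).
\end{equation}

Second, $G_\beta(\lambda)<G_\alpha(\lambda)$ whenever $\alpha<\beta$ and one of
the two values lies in $(0,1)$. Suppose instead that they are equal and lie in
$(0,1)$. When $\alpha$ is replaced by $\beta$, the expression in square brackets
in \eqref{mp} increases by $2(\beta-\alpha)(x-x_0)$, where
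$x_0=(\alpha+\beta)/2-1$. If $\gamma\lambda\ge x_0$, integration over
$x>\gamma\lambda$ gives $1-G_\beta(\lambda)>1-G_\alpha(\lambda)$. If
$\gamma\lambda<x_0$, then $\beta>1$, so $G_\beta$ has no atom, and integration
over $x<\gamma\lambda$ gives $G_\beta(\lambda)<G_\alpha(\lambda)$. Either case is
a contradiction.

\medskip\noindent\emph{Upper bounds.}
For (i), let $0<\delta<\epsilon/2$, and apply Lemma~\ref{removal} to all the rows
of $X$, with $\beta=\gamma$ and $\alpha=\gamma-\epsilon+2\delta$. If \eqref{good}
holds, then \eqref{inter} and \eqref{Ginter} give
$\|F_S-G_\gamma\|_\infty\le\gamma-\alpha+\delta+o(1)<\epsilon$. The probability
in (i) is therefore at most $\exp[-(\epsilon-2\delta-o(1))a_n]$, for any value
of $\gamma$. Now let $\delta\downarrow0$.

For (ii), let $\alpha<\alpha'<\gamma$ and
$0<\delta<G_\alpha(\lambda)-G_{\alpha'}(\lambda)$. Apply Lemma~\ref{removal} with
$\alpha'$ in place of $\alpha$ and with $\beta=\gamma$. By \eqref{inter},
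$F_S(\lambda)\le G_{\alpha'}(\lambda)+\delta<G_\alpha(\lambda)$ except with
probability at most $\exp[-(\gamma-\alpha'-o(1))a_n]$. Now let
$\alpha'\downarrow\alpha$.

\medskip\noindent\emph{Lower bounds.}
We show that for all $0<\alpha'<\gamma$ and $\delta>0$, and for all large $n$,
there is $X\in{\cal X}_k$ with identically distributed rows such that
\begin{equation}\label{reach}
\P\big(\|F_S-G_{\alpha'}\|_\infty\le\delta\big)\ge\exp[-(\gamma-\alpha')a_n].
\end{equation}
Choose an integer $L\ge\max\{2,4/\delta\}$, and $\beta\in(\alpha',\gamma)$ with
$\beta-\alpha'\le\delta/4$. Build each row as in Example~\ref{blocks}, with
$N=\lfloor n/L\rfloor$ and with the bits of Lemma~\ref{bits} for
$\vartheta=2^{1-L}$. Fill the remaining $n-NL$ positions with independent signs.
With probability at least $(c_\vartheta q/N)^q$, such a row lies in a fixed
subspace of dimension at most $n/L+L$.

Let $m_1=\lfloor\beta n\rfloor$. The last $m-m_1$ rows all lie in this subspace
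with probability at least $\exp[-(\gamma-\beta+o(1))a_n]$. Independently of this,
by Lemma~\ref{removal}, with probability tending to one the first $m_1$ rows
contain a matrix $W$ with $\lfloor\alpha'n\rfloor$ rows and
$\|F_{W'W/m}-G_{\alpha'}\|_\infty\le\delta/4$. When both events occur, the rows
outside $W$ span at most $(\delta/2+o(1))n$ dimensions. Since $\beta>\alpha'$,
\eqref{inter} gives \eqref{reach}.

For (i), let $\gamma\le1$ and $0<\delta<\gamma-\epsilon$, and take
$\alpha'=\gamma-\epsilon-\delta$. Then
$G_{\alpha'}(0)-G_\gamma(0)=\epsilon+\delta$, so the event in \eqref{reach}
implies $\|F_S-G_\gamma\|_\infty\ge\epsilon$. For (ii), take $0<\alpha'<\alpha$
and $\delta=G_{\alpha'}(\lambda)-G_\alpha(\lambda)>0$. The event in
\eqref{reach} then implies $F_S(\lambda)\ge G_\alpha(\lambda)$. Letting
$\delta\downarrow0$ in the first case and $\alpha'\uparrow\alpha$ in the second
completes the proof.
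\end{proof}

\end{appendix}

\begin{thebibliography}{99}

\bibitem{BT}
\textsc{Babadi, B. and Tarokh, V.} (2011).
Spectral distribution of random matrices from binary linear block codes.
\emph{IEEE Trans. Inform. Theory} \textbf{57}, 3955--3962.

\bibitem{BZ}
\textsc{Bai, Z. and Zhou, W.} (2008).
Large sample covariance matrices without independence structures in columns.
\emph{Statist. Sinica} \textbf{18}, 425--442.

\bibitem{BGP}
\textsc{Benjamini, I., Gurel-Gurevich, O., and Peled, R.} (2012).
On $k$-wise independent distributions and Boolean functions.
arXiv:1201.3261.

\bibitem{Bh}
\textsc{Bhatia, R.} (1997).
\emph{Matrix Analysis}. Springer, New York.

\bibitem{BC}
\textsc{Bordenave, C. and Caputo, P.} (2014).
A large deviation principle for Wigner matrices without Gaussian tails.
\emph{Ann. Probab.} \textbf{42}, 2454--2496.

\bibitem{BBLM}
\textsc{Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P.} (2005).
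Moment inequalities for functions of independent random variables.
\emph{Ann. Probab.} \textbf{33}, 514--560.

\bibitem{BVZ}
\textsc{Bryson, J., Vershynin, R., and Zhao, H.} (2021).
Marchenko--Pastur law with relaxed independence conditions.
\emph{Random Matrices Theory Appl.} \textbf{10}. arXiv:1912.12724.

\bibitem{CX}
\textsc{Chan, C. H. and Xiong, M.} (2021).
Convergence rate of empirical spectral distribution of random matrices from
linear codes. \emph{IEEE Trans. Inform. Theory} \textbf{67}, 1080--1087.

\bibitem{DKN}
\textsc{Diakonikolas, I., Kane, D. M., and Nelson, J.} (2010).
Bounded independence fools degree-2 threshold functions.
In \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}, 11--20.

\bibitem{Fr}
\textsc{Freedman, D. A.} (1975).
On tail probabilities for martingales.
\emph{Ann. Probab.} \textbf{3}, 100--118.

\bibitem{GLPP}
\textsc{Gu\'edon, O., Lytova, A., Pajor, A., and Pastur, L.} (2013).
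The central limit theorem for linear eigenvalue statistics of the sum of
independent matrices of rank one. arXiv:1310.2506.

\bibitem{GZ}
\textsc{Guionnet, A. and Zeitouni, O.} (2000).
Concentration of the spectral measure for large matrices.
\emph{Electron. Comm. Probab.} \textbf{5}, 119--136.

\bibitem{GL}
\textsc{Guntuboyina, A. and Leeb, H.} (2008).
Concentration of the spectral measure of large Wishart matrices with dependent
entries. arXiv:0810.2753.

\bibitem{MP}
\textsc{Mar\v{c}enko, V. A. and Pastur, L. A.} (1967).
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR-Sb.} \textbf{1}, 457--483.

\bibitem{PYY}
\textsc{Peled, R., Yadin, A., and Yehudayoff, A.} (2011).
The maximal probability that $k$-wise independent bits are all 1.
\emph{Random Structures Algorithms} \textbf{38}, 502--525.

\bibitem{SSS}
\textsc{Schmidt, J. P., Siegel, A., and Srinivasan, A.} (1995).
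Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.} \textbf{8}, 223--250.

\bibitem{Sh}
\textsc{Shcherbina, M.} (2011).
Central limit theorem for linear eigenvalue statistics of the Wigner and sample
covariance random matrices. arXiv:1101.3249.

\bibitem{Ta}
\textsc{Talagrand, M.} (1996).
A new look at independence.
\emph{Ann. Probab.} \textbf{24}, 1--34.

\bibitem{Ve}
\textsc{Vershynin, R.} (2010).
Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027.

\bibitem{XX}
\textsc{Xia, J. and Xiong, M.} (2014).
On a question of Babadi and Tarokh.
\emph{IEEE Trans. Inform. Theory} \textbf{60}, 7355--7367.

\end{thebibliography}

\end{document}
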